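# Rehiring in Budgeted Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the budgeted combinatorial bandit of Das, Jain and Gujar, in which any subset of $n$ arms with known costs may be pulled in a round, subject to one overall budget. Reading arms as workers, we ask how often a dismissed worker must be hired again. Let $H$ be the largest number of pulls that the budget and horizon allow, and let rewards lie in $[-1,1]$. First, we show that one rehire per arm suffices for the optimal regret $\tilde\Theta(\sqrt{nH})$. Next, we show that without rehiring the minimax regret is $\tilde\Theta(\sqrt{nH}+H^{2/3})$ for $n\ge3$. If every arm can absorb the whole budget and there are $L$ distinct costs, it is $\tilde\Theta(\sqrt{nH}+(nH^{2L-1})^{1/(3L-1)})$, which gives the exponents $1/2,\,3/5,\,5/8,\,7/11,\dots$. Finally, for rewards in $[0,1]$, we determine the minimax regret in terms of the optimal reward for every number of rehires. On that scale, no constant number of rehires gives square-root regret.

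## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB), an algorithm repeatedly pulls arms whose reward distributions are unknown. It is judged by its regret, the reward lost through not knowing them. Index algorithms such as UCB1 [2] keep the regret small by leaving an arm when it looks poor and returning when its index is again the highest.

Applications add constraints to this model. In the *Combinatorial Bandits with Knapsack* (CBwK) model of Das, Jain and Gujar [6], each arm has a known cost and any number of arms may be pulled in a round. A single budget covers all rounds. Their motivating example is crowdsourcing, where a requester hires a team of workers for each task in a series.

In this example, returning to an arm means rehiring a dismissed worker, which may be difficult or impossible. Call a maximal run of consecutive rounds in which an arm is pulled a *spell*. **How many spells per arm does optimal learning need?**

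With one pull per round, a constant number of spells per arm bounds the number of switches, and this rules out square-root regret [15]. An overall budget offers another strategy. The requester can hire everybody at once and dismiss workers as evidence accumulates. With equal costs this is successive elimination, and it never rehires.

Unequal costs create a difficulty, because an employed worker is paid in every round. An expensive worker may exhaust the money before a cheap one has been evaluated. Dismissing the expensive worker is risky, since the cheap one may be worse. Hiring the expensive worker late is also risky, since that worker may be far better. We determine the regret that this difficulty causes.

### 1.1 Contribution

An algorithm is *$r$-spell* if it gives each arm at most $r$ spells. The following rates are tight in all parameters, up to logarithmic factors and powers of $r$. In the first three, rewards lie in $[-1,1]$.

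1. **One rehire suffices.** A two-spell algorithm attains the unrestricted minimax regret $\tilde\Theta(\sqrt{nH})$. It changes its super-arm at most $4n$ times, whatever the horizon (Theorem 3).
2. **Never rehiring has a polynomial price.** For $n\ge3$, the one-spell minimax regret is $\tilde\Theta(\sqrt{nH}+H^{2/3})$. Thus rehiring starts to matter at $H\approx n^3$ (Theorem 3).
3. **The exponent counts the wage levels.** If every arm can absorb the whole budget and there are $L$ distinct costs, the one-spell minimax regret is $\tilde\Theta(\sqrt{nH}+\rho_L)$, where (Theorem 4)
$$\rho_L=(nH^{2L-1})^{\frac1{3L-1}}=\sqrt{nH}\,(H/n^3)^{\frac{L-1}{6L-2}}.$$
4. **On the scale of the optimal reward, a spell is worth two batches.** Suppose rewards lie in $[0,1]$ and the optimal reward is at most $V$. The $r$-spell minimax regret is $\tilde\Theta(\psi_r)$, where (Theorem 5)
$$\psi_r=n\,(V/n)^{\frac1{2-2^{1-2r}}}=\sqrt{nV}\,(V/n)^{\frac1{2\cdot4^r-2}}.$$
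In particular, no constant number of spells attains the regret bound stated in [6].

## 2 Related Work

Badanidiyuru et al. [5] introduced Bandits with Knapsacks, and Sankararaman and Slivkins [14] extended it to combinatorial semi-bandits. Das et al. [6] formulated the model used here and proposed CBwK-Greedy-UCB and CBwK-LP-UCB. These works do not limit the number of spells. The rate $\sqrt{nH}$ itself is familiar from semi-bandits with a fixed number of pulls per round [11].

Farias and Madan [8] introduced irrevocable policies, which are our one-spell algorithms. They consider a Bayesian problem with a limit on pulls per round and prove a constant-factor approximation. Arlotto et al. [1] study Bayesian hiring and retention. Lee et al. [12] bound the regret of a team of fixed size under replacement costs and delays. Successive elimination [7, 4], with the surviving arms pulled together, already gives the case $L=1$ of our third result.

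The closest regret bounds concern limited adaptivity. Perchet et al. [13] and Gao et al. [9] found the exponent $1/(2-2^{1-M})$ for $M$ batches. Simchi-Levi and Xu [15] characterized regret under a switching budget, and Simchi-Levi, Xu and Zhao [16] did so with knapsacks. With one pull per round and a fixed number of arms, they show that square-root regret needs $\Theta(\log\log T)$ switches.

We borrow the batch grid from [13, 9], and the idea of eliminating allocations rather than arms from [5, 16]. Our last lower bound follows stopping times along that grid, in the spirit of [9, 15]. To our knowledge, the minimax regret under a limit on spells and an overall budget has not been studied.

## 3 Preliminaries

A *problem* consists of $n$ arms with known costs $c_i\in(0,1]$, a budget $B$ and a horizon $T$. An *instance* assigns each arm an i.i.d. reward sequence with mean $\mu_i\in[0,1]$, independently across arms. The $s$-th pull of an arm reveals its $s$-th reward. Rewards lie in $[-1,1]$, so that a wrong answer may harm the requester. We also treat rewards in $[0,1]$, the range used in the analysis of [6].

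In each round the algorithm pulls a possibly empty set of arms and observes their individual rewards. Its vector $N$ of pull counts must lie in
$$P=\{x\in[0,T]^n:\langle c,x\rangle\le B\}.$$
The *size* of the problem is $H=\max_{x\in P}\sum_i x_i\le nT$.

The budget is *scarce* if $B\le T\min_i c_i$. In that case, write $h_i=B/c_i$ and $v_i=\mu_ih_i$. A pull of arm $i$ spends the fraction $1/h_i$ of the budget, spending everything on arm $i$ is worth $v_i$, and $H=\max_i h_i\le T$.

### 3.1 Known Means: Greedy Allocations and Centres

For $a\in[0,1]^n$, order the arms by decreasing $a_i/c_i$, breaking ties by index. Write $j\prec i$ if $j$ precedes $i$. The fractional version of CBwK-Greedy [6] returns
$$g(a)_i=\min\Big\{T,\ \frac1{c_i}\Big(B-T\sum_{j\prec i}c_j\Big)_+\Big\}.$$

**Lemma 1.** *The vector $g(a)$ maximizes $\langle a,\cdot\rangle$ on $P$ and has at most one coordinate in $(0,T)$. If $a'\le a$ and $a'_i=a_i$, then $g(a')_i\ge g(a)_i$.*

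*Proof.* The first statement is the usual solution of the fractional knapsack problem. For the second, lowering other coordinates can only shrink the set of arms preceding $i$. ∎

Let $Q\subset\mathbb R_{\ge0}^n$ be nonempty, compact and convex. Its *centre* maximizes $\sum_i\log x_i$ on $Q$, omitting coordinates that vanish on all of $Q$. The next lemma is a diagonal case of the Kiefer–Wolfowitz theorem [10]. We use $0/0=0$.

**Lemma 2.** *If $y$ is the centre of $Q$, then $\sum_i x_i/y_i\le n$ for all $x\in Q$.*

*Proof.* First-order optimality gives $\sum_{i:y_i>0}(x_i-y_i)/y_i\le0$. ∎

### 3.2 Regret

Let $OPT_{LP}=\max_{x\in P}\langle\mu,x\rangle$. The *loss* of an execution is $OPT_{LP}-\langle\mu,N\rangle\ge0$, and the *regret* is its expectation. By Lemma 1, using the integral optimum instead changes the regret by at most 1.

For a given problem, take the smallest worst-case regret of an $r$-spell algorithm. We consider three suprema of this quantity over problems with $n$ arms:

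- $REG_r(n,H)$ is taken over problems of size at most $H$.
- $REG_1^L(n,H)$ has $r=1$ and is taken over problems of size at most $H$ with a scarce budget and at most $L$ distinct costs.
- $REG_r^+(n,V)$ is taken over all problems, with instances restricted to rewards in $[0,1]$ and $OPT_{LP}\le V$. The bound $V$ is known.

## 4 Proposed Approaches

In Sections 4.1 and 4.2, $H$ is the exact size of the problem. Put $\iota=\ln(2nH^2)$ and $\beta=\sqrt{8\iota}$. Let $\hat\mu_{i,s}$ be the average of the first $s$ rewards of arm $i$. After $s$ pulls, its confidence interval $[\ell_i,u_i]$ is the intersection of $[0,1]$ with the intervals $\hat\mu_{i,s'}\pm\sqrt{2\iota/s'}$ for $1\le s'\le s$. Its width is at most $\beta/\sqrt{\max\{s,1\}}$.

An execution is *clean* if all intervals contain the true means. By Hoeffding's inequality, this fails with probability at most $1/H$, which adds at most 1 to the regret. An algorithm stops if an instruction is undefined or would violate the budget, horizon or spell limit.

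### 4.1 CBwK-Rehire and CBwK-NoRehire

Every arm starts on *probation*. Once it has enough samples relative to its share in the centre of the plausible allocations, we *freeze* its interval permanently. A frozen arm works only while a greedy allocation gives it a large share.

The two variants treat the arms still on probation differently. If these are valued optimistically, a frozen arm's share can only grow, so it is rehired at most once. If they are valued pessimistically, its share can only shrink, so it is never rehired.

The parameter is $\tau=4^m\le H/(16n)$, with $m\ge0$ an integer. In particular $T\ge16\tau$. Define
$$w_p=\tfrac18\,2^{p-m},\qquad \gamma_p=2\beta H2^{-p}+16\beta n(m+1)2^m.$$
Phase $0$ is round 1, and phase $p\ge1$ consists of rounds $4^{p-1}+1,\dots,4^p$. Let $\ell^p,u^p$ be the interval endpoints at the start of phase $p$, with $p=m+1$ denoting the end of round $\tau$.

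**Algorithm 1: CBwK-Rehire and CBwK-NoRehire**

1. Set $P_{-1}=P$ and put all arms on probation.
2. For $p=0,\dots,m$:
   - Set $P_p=\{x\in P_{p-1}:\langle u^p,x\rangle\ge\langle u^p,g(u^p)\rangle-\gamma_p\}$, and let $y^p$ be its centre.
   - Freeze every arm on probation with $y^p_i<8\cdot2^{p+m}$. This ends its probation.
   - Set $a^p_i=u^p_i$ for frozen arms. For arms on probation, set $a^p_i=u^p_i$ (Rehire) or $a^p_i=\ell^p_i$ (NoRehire). Let $z^p=g(a^p)$.
   - Throughout phase $p$, pull the arms on probation and the frozen arms with $z^p_i\ge8\tau$.
3. Let $N^0$ be the current pull counts. Put $\bar u=u^{m+1}$, $\bar x=g(\bar u)$ and
$$X=\sum_{p=0}^m w_p(y^p+z^p)+\Big(1-2\sum_{p=0}^m w_p\Big)\bar x.$$
4. Finish in consecutive rounds starting at $\tau+1$:
   - *Rehire:* pull each arm $\lfloor X_i-N^0_i\rfloor$ times.
   - *NoRehire:* let $d$ be the greedy solution for $\bar u$ under the constraints $0\le d_i\le T-N_i^0$ and $\langle c,d\rangle\le B-\langle c,N^0\rangle$. Pull each arm that worked in round $\tau$ another $\lfloor d_i\rfloor$ times.

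Since $\sum_p w_p\le1/4$, the vector $X$ is a convex combination of points of $P$.

**Difference from CBwK-Greedy-UCB.** That algorithm also pulls the arms selected by an optimistic greedy allocation. It keeps updating the index of an arm that returns, so the arm may leave again. Freezing prevents this.

### 4.2 CBwK-Ladder

This one-spell algorithm is for scarce budgets. It hires arms in increasing order of cost, each as late as is safe. Put $R_0=\max\{\sqrt{nH},\rho_L\}$ and $R=2R_0$. If $R>H$, the algorithm does nothing. Otherwise, let the *clock* $F$ be $R/H$ plus the fraction of the budget spent.

**Algorithm 2: CBwK-Ladder.** In each round:

1. Hire every arm not previously hired that has $h_i\ge R$ and $F\ge R/h_i$.
2. If the employed arms cannot all be afforded, stop. Otherwise pull them and update their intervals.
3. Choose as *leader* an employed arm maximizing $h_i\ell_i$, and call this maximum $\lambda$.
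4. Keep the leader, and every employed arm with $N_i<(h_i/R)^2$ and $h_iu_i\ge\lambda$. Dismiss the others.

### 4.3 CBwK-Paired

This $r$-spell algorithm is for rewards in $[0,1]$ and $OPT_{LP}\le V$. Put $M=2r$, $\psi=\psi_r$ and $E_b=n(\psi/n)^{2-2^{1-b}}$. Then
$$E_0=n,\qquad E_M=V,\qquad E_b\sqrt{n/E_{b-1}}=\psi\quad(1\le b\le M).\tag{1}$$
Set $\omega_b=E_b/(MV)$ for $1\le b<M$, and $\omega_M=1-\sum_{b=1}^{M-1}\omega_b$. Let $\iota'=\ln(2nMV)$, $\epsilon_b=4\iota'MV\sqrt{n/E_b}$ and $Q_0=P$.

**Algorithm 3: CBwK-Paired.** For $b=1,\dots,M$:

1. Let $y^b$ be the centre of $Q_{b-1}$, and take the next $\lfloor\omega_bT\rfloor$ rounds as block $b$.
2. Pull arm $i$ in $\lfloor\omega_by_i^b\rfloor$ rounds: the last rounds of the block if $b$ is odd, and the first if $b$ is even.
3. Let $\hat\mu^b$ be the sample means in this block, with 0 for arms not pulled. Set
$$Q_b=\Big\{x\in Q_{b-1}:\langle\hat\mu^b,x\rangle\ge\max_{x'\in Q_{b-1}}\langle\hat\mu^b,x'\rangle-2\epsilon_b\Big\}.$$

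An arm's pulls in blocks $2j-1$ and $2j$ are consecutive, so it has at most $r$ spells. The budget is respected because $\sum_b\omega_by^b\in P$.

## 5 Regret Analysis

In the following statements, $H,V\ge n\ge2$ are integers, $\log$ has base 2, and implied constants are absolute.

**Theorem 3.** *For every $r\ge2$,*
$$\Omega(\sqrt{nH})\le REG_r(n,H)\le O(\sqrt{nH}\log^{3/2}H).$$
*For $n\ge3$,*
$$\Omega(\sqrt{nH}+H^{2/3})\le REG_1(n,H)\le O\big((\sqrt{nH}+H^{2/3})\log^{3/2}H\big).$$

**Theorem 4.** *For $1\le L\le n$,*
$$\Omega\Big(\sqrt{nH}+\frac{\rho_L}{\min\{L,\log H\}^{5/2}}\Big)\le REG_1^L(n,H)\le O\big((\sqrt{nH}+\rho_L)\log^{3/2}H\big).$$

**Theorem 5.** *For every $r\ge1$,*
$$\Omega(r^{-5/2}\psi_r)\le REG_r^+(n,V)\le O\big(r^2\log(rV)\,\psi_r\big).$$

*Proof (overview).* Sections 5.1–5.3 prove the upper bounds, and Section 6 proves the lower bounds. The upper bounds increase with $H$, so we may take $H$ to be the exact size. If $H<16n$, every algorithm has regret at most $H\le4\sqrt{nH}$. In Sections 5.1 and 5.2 we therefore assume $H\ge16n$ and a clean execution.

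### 5.1 CBwK-Rehire and CBwK-NoRehire

Define $P_{m+1}$ by the formula in Step 2, and let $\mathcal B_p=\prod_i[\ell^p_i,u^p_i]$. These boxes decrease with $p$ and contain $\mu$.

**Lemma 6.** *For $0\le p\le m+1$:*

1. *$\langle u^p-\ell^p,x\rangle\le\gamma_p$ for all $x\in P_{p-1}$.*
2. *$g(a)\in P_p$ for all $a\in\mathcal B_p$. In particular, $P_p$ is nonempty.*
3. *$\langle\mu,x\rangle\ge OPT_{LP}-2\gamma_p$ for all $x\in P_p$.*

*Proof.* We use induction on $p$. Arms not frozen before phase $p$ have width at most $2\beta2^{-p}$, so they contribute at most $2\beta H2^{-p}$ in part 1. Arms frozen in a phase $q<p$ have width at most $2\beta2^{-q}$. Since $x\in P_q$, Lemma 2 shows that their coordinates sum to at most $8n2^{q+m}$. Each such phase therefore contributes at most $16\beta n2^m$, which proves part 1.

For part 2, both $g(a)$ and $g(u^p)$ lie in $P_{p-1}$, trivially if $p=0$ and by induction otherwise. Part 1 gives
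$$\langle u^p,g(a)\rangle\ge\langle a,g(a)\rangle\ge\langle a,g(u^p)\rangle\ge\langle u^p,g(u^p)\rangle-\gamma_p.$$
For part 3,
$$\langle\mu,x\rangle\ge\langle u^p,x\rangle-\gamma_p\ge\langle u^p,g(u^p)\rangle-2\gamma_p\ge OPT_{LP}-2\gamma_p.\qquad∎$$

Thus $y^p,z^p\in P_p$ and $\bar x\in P_{m+1}$. Consequently
$$OPT_{LP}-\langle\mu,X\rangle\le4\sum_{p=0}^m w_p\gamma_p+2\gamma_{m+1}=O\Big(\beta(m+1)\Big(\frac H{\sqrt\tau}+n\sqrt\tau\Big)\Big).\tag{2}$$

**Lemma 7.** *Both variants satisfy $N^0\le X$ and respect the budget and horizon. CBwK-Rehire uses at most two spells per arm, and CBwK-NoRehire uses at most one.*

*Proof.* **Budget.** An arm pulled in phase $p$ has $w_py^p_i\ge4^p$ if it is on probation, and $w_pz^p_i\ge2^{p+m}\ge4^p$ if it is frozen. By the end of that phase it has at most $4^p$ pulls. Hence the counts after phase $p$ are at most $\sum_{q\le p}w_q(y^q+z^q)\in P$. In particular $N^0\le X$, and Step 4 respects the budget in both variants.

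**Rehire.** The vectors $a^p$ decrease with $p$ and are constant on frozen coordinates. By Lemma 1, $z_i^p$ is nondecreasing once $i$ is frozen. So the phases in which $i$ is idle form an interval. Step 4 either extends a running spell or starts a spell that is at most the second.

For the horizon, we need $X_i-N_i^0\le T-\tau$. This is clear if $i$ was never idle. Otherwise, let $p$ be its last idle phase. Then $z_i^p<8\tau$, and
$$T-X_i\ge w_p(T-z_i^p)\ge8w_p\tau\ge4^p\ge\tau-N_i^0.$$

**NoRehire.** Now the vectors $a^p$ increase with $p$, so $z_i^p$ is nonincreasing once $i$ is frozen. Each arm therefore works in an initial segment of phases. An arm continued in Step 4 has $N_i^0=\tau$, so $d_i\le T-\tau$. ∎

*Proof of the upper bounds in Theorem 3.* The loss of CBwK-Rehire is at most (2) plus $n$ for rounding. Take $\tau$ to be the largest power of 4 not exceeding $H/(16n)$.

For CBwK-NoRehire, the money available to arm $i$ in the residual greedy solution is
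$$\Big(B-\langle c,N^0\rangle-\sum_{j\prec i}c_j(T-N_j^0)\Big)_+\le\Big(B-T\sum_{j\prec i}c_j\Big)_+.$$
Hence $d\le\bar x$. The vector $X-N^0$ is feasible for the residual problem, so Lemma 6 gives
$$\langle\mu,d\rangle\ge\langle\bar u,d\rangle-\langle\bar u-\mu,\bar x\rangle\ge\langle\mu,X-N^0\rangle-\gamma_{m+1}.$$

It remains to bound the part of $d$ assigned to arms idle in round $\tau$, which is not executed. For such an arm, $a^m\le\bar u$ with equality at $i$. Lemma 1 gives $d_i\le\bar x_i\le z_i^m<8\tau<T$. At most one coordinate of $\bar x$ lies in $(0,T)$, so these $d_i$ sum to less than $8\tau$.

The loss is therefore at most (2) plus $\gamma_{m+1}+8\tau+n$. Take $\tau$ to be the largest power of 4 not exceeding $\min\{H/(16n),H^{2/3}\}$. ∎

### 5.2 CBwK-Ladder

Let $*$ be an arm maximizing $v_i$, so $OPT_{LP}=v_*\le h_*$. If $h_*<R$, the loss is less than $R$. Assume $h_*\ge R$ and put $s_*=(h_*/R)^2$.

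Every round spends a fraction at most $n/R\le R/(4H)$. Hence the clock when $*$ is hired satisfies $F_0\le2R/h_*$. Number the rounds from that moment, and let $F_s$ be the clock after $s$ of them. The key step is to show that the money is not spent too quickly while $*$ is being evaluated.

**Claim 8.** *For $1\le s\le2s_*$, we have $F_s\le3eR\sqrt s/h_*$.*

*Proof.* In each round, call the pull of the preceding round's leader a *leader pull*. Arm $j$ has at most $\lceil(h_j/R)^2\rceil\le2(h_j/R)^2$ other pulls. Over $s$ rounds, these other pulls spend at most
$$\sum_j\frac{\min\{s,2(h_j/R)^2\}}{h_j}\le\frac{n\sqrt{2s}}R.$$
Leader pulls of the cheapest arms spend at most $s/H\le\sqrt{2s}/R$. Let $A_0$ be $F_0$ plus the spending of these two kinds. Then
$$A_0\le2R/h_*+3n\sqrt s/R.$$

The remaining leader pulls involve at most $L-1$ costs. Order these costs by their first leader pull within the $s$ rounds. Suppose the $k$-th cost has $s_k$ leader pulls, each spending $1/h^{(k)}$, and put $A_k=A_{k-1}+s_k/h^{(k)}$.

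Before the first of these $s_k$ pulls, the clock is at most $A_{k-1}$. The arm concerned has already been hired, so $1/h^{(k)}\le A_{k-1}/R$. Thus $A_k\le A_{k-1}(1+s_k/R)$. With $x=\max\{1,s/R\}$, we have $1+s_k/R\le x(1+s_k/s)$. Since $\sum_ks_k\le s$,
$$F_s\le eA_0x^{L-1}.$$

If $s\le R$, then $x=1$, and the claim follows from $n/R\le R/(4h_*)$.

If $s>R$, then $R^2/h_*^2\le2/s\le2s/R^2$, so $A_0\le6n\sqrt s/R$. Also $x\le2H^2/R^3\le H^2/R_0^3$. The inequality $R_0\ge\rho_L$ gives $x^{L-1}\le R_0^2/(nH)$. Hence $F_s\le\frac32eR\sqrt s/H$. ∎

*Proof of the upper bound in Theorem 4.* A pull of arm $j$ contributes $(v_*-v_j)/h_j$ to the loss, and an unspent fraction $f$ contributes $v_*f$. Three parts of the loss are immediately $O(R)$:

- Each round spends at least $1/H\ge1/T$, so the unspent fraction is at most $n/R$. It contributes at most $R$.
- The first pulls of all arms contribute at most $nH/R\le R$.
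- The fraction spent through the round of the first pull of $*$ (in total, if $*$ is never pulled) is at most $3R/h_*$. It contributes at most $3R$.

Consider any other pull, of arm $j$ in round $s+1$. The value $\lambda$ never decreases, and $j$ was retained, so $h_ju_j\ge\lambda\ge h_*\ell_*$. Also $h_*u_*\ge v_*\ge\lambda$ at all times, so $*$ is not dismissed before it has $s_*$ pulls. Therefore
$$v_*-v_j\le\frac{\beta h_*}{\sqrt{\min\{s,s_*\}}}+\frac{\beta h_j}{\sqrt{N_j}},$$
where $N_j\ge1$ is the count before the pull.

The second term contributes at most $2\beta\sqrt{nH}$ in total. The first contributes at most
$$\beta R+\beta h_*\sum_{1\le s<s_*}\frac{F_{s+1}-F_s}{\sqrt s}.$$
By Claim 8, each range $2^k\le s<2^{k+1}$ adds $O(R/h_*)$ to the sum. There are $O(\log H)$ ranges, so the loss is $O(\beta R\log H)$. ∎

### 5.3 CBwK-Paired

*Proof of the upper bound in Theorem 5.* A reward in $[0,1]$ has variance at most its mean. By Bernstein's inequality, with probability at least $1-1/V$, all $i,b$ with $y_i^b>0$ satisfy
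$$|\hat\mu_i^b-\mu_i|\le2\sqrt{\frac{\mu_i\iota'}{\omega_by_i^b}}+\frac{2\iota'}{\omega_by_i^b}.$$
The bound is trivial when $\omega_by_i^b<1$. The failure event adds at most 1 to the regret.

For $b<M$ and $x\in Q_{b-1}$, Cauchy–Schwarz and Lemma 2 give
$$|\langle\hat\mu^b-\mu,x\rangle|\le2\sqrt{\iota'nV/\omega_b}+2\iota'n/\omega_b\le\epsilon_b.$$
By induction, $Q_b$ contains an optimal allocation, and each of its points is within $4\epsilon_b$ of optimal. Using $\omega_b\le E_b/V$ and (1), the loss is at most
$$\omega_1V+4\sum_{b=2}^M\omega_b\epsilon_{b-1}+nM=O(\iota'M^2\psi).\qquad∎$$

## 6 Lower Bounds

We use the following result from the proof of Theorem 5.1 of Auer et al. [3].

**Proposition 9.** *For $H\ge n\ge2$, every single-pull algorithm with horizon $H$ has regret at least $\sqrt{nH}/20$ on some instance with $n$ Bernoulli arms.*

Take unit costs and $B=T=H$. Performing a CBwK algorithm's pulls one at a time, and spending any leftover budget arbitrarily, gives a single-pull algorithm with no more regret. This proves the $\Omega(\sqrt{nH})$ terms in Theorems 3 and 4. It also gives $REG_r^+(n,V)\ge\sqrt{nV}/20$.

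In each construction below, fix an algorithm and let $\Gamma$ be its worst-case regret. An event *uses $q$ pulls of arm $i$* if it is determined by the first $\lfloor q\rfloor$ rewards of $i$, the other arms' rewards and the algorithm's randomness.

**Lemma 10.**

1. *If an event forces loss at least $D$ in an instance, its probability there is at most $\Gamma/D$.*
2. *If an event does not depend on the rewards of certain arms, changing those arms does not change its probability.*
3. *Suppose an event uses $q$ pulls of a two-valued arm. Changing that arm's success probability from $p$ to $p'$ changes the event's probability by at most $|p-p'|\sqrt{q/(2p(1-p))}$.*

*Proof.* Part 1 is Markov's inequality, and part 2 is immediate. Part 3 follows from Pinsker's inequality and $\mathrm{KL}(p'\|p)\le(p-p')^2/(p(1-p))$. ∎

### 6.1 One Spell, Arbitrary Budget

*Proof of the remaining lower bound in Theorem 3.* Put $D=\lfloor(H/2)^{1/3}\rfloor^2$, $T=D^{3/2}$ and $B=T+D$. Arm 3 costs $D/T$, and all other arms cost 1. The size is $2T\le H$.

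In the base instance, arm 1 always yields $1/2$, arm 2 always yields $1/8$, and arm 3 yields $\pm1$ with mean 0. Other arms yield 0. For a one-spell algorithm, at least one of the following three events occurs. We bound their probabilities in the base instance.

*Arm 2 is not pulled in the first $D$ rounds.* This event does not depend on the rewards of arm 2. If we set $\mu_2=1$, the optimum is $T+D/2$, while on this event $\langle\mu,N\rangle\le B/2+N_2/2\le T$. The probability is at most $2\Gamma/D$.

*Arm 2 has fewer than $D/2$ pulls in total.* The base optimum is $T/2+D/8$, so the loss is at least $D/16$. The probability is at most $16\Gamma/D$.

*Arm 2 has at least $D/2$ pulls in the first $2D$ rounds.* This event uses $2D$ pulls of arm 3. Setting $\mu_3=1/(4\sqrt D)$ changes its probability by at most $1/4$. The optimum becomes $T/2+D/4$, while
$$\langle\mu,N\rangle\le B/4+T/4-N_2/8=T/2+D/4-N_2/8.$$
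The loss is at least $D/16$, so the base probability is at most $1/4+16\Gamma/D$.

Adding the three bounds gives $1\le1/4+34\Gamma/D$. Hence $\Gamma\ge D/46=\Omega(H^{2/3})$. ∎

### 6.2 One Spell, $L$ Costs

We build a ladder of increasingly expensive and valuable arms. Each must be hired early and kept until a higher one is hired. This forces the money to be spent before the cheap arms can be evaluated.

*Proof of the remaining lower bound in Theorem 4.* Assume $L\ge2$ and $H\ge n^3$, since otherwise $\rho_L\le\sqrt{nH}$. Put
$$\rho=\rho_L,\quad k=L-1,\quad G=H^2/\rho^3\ge1,\quad s_0=\rho G=(H/\rho)^2,\quad \Delta=\frac{\rho}{24L^{3/2}}.$$
The definition of $\rho$ gives $G^k=\rho^2/(nH)$.

Take $B=1$, $T=H$ and $c_i=1/h_i$. The ladder arms $j=1,\dots,k$ have $h_j=\rho G^{k+1-j}$. The other $n'=n-k\ge n/L$ arms are cheap, with $h_i=H$. Then
$$\rho\le h_j\le H,\qquad h_k=s_0,\qquad \rho h_j/h_{j+1}=s_0\ \ (j<k),\qquad \rho H/h_1=ns_0.\tag{3}$$
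In the base instance, ladder arm $j$ has a deterministic reward with $v_j=j\Delta$. Cheap arms yield $\pm1$ with mean 0.

**Three kinds of failure.**

- *Ladder arm $j$ is late* if, at the end of some round, it has never been pulled and more than $\rho/(4h_j)$ has been spent. With $\mu_j=1$, this forces loss at least $\rho/8$, because other arms have value at most $h_j/2$. Its base probability is at most $8\Gamma/\rho$.
- *Ladder arm $j<k$ is dropped* if it is idle in some round after having had at least one but fewer than $h_j/2$ pulls, and no higher ladder arm was pulled before that round. Set the higher ladder arms' means to 0. Arm $j$ is then best by $\Delta$ and cannot return, so the loss is at least $\Delta/2$. The base probability is at most $2\Gamma/\Delta$.
- *Arm $k$ is underused* if it has fewer than $h_k/2$ pulls in total. The base probability is at most $2\Gamma/\Delta$.

Suppose $\Gamma<\Delta/(6L)$. Then, with probability at least $1/2$, no failure occurs.

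**Counting cheap pulls.** Assume no failure occurs. Let $\sigma$ be the round in which arm $k$ reaches $\lceil h_k/2\rceil$ pulls. For $t\le\sigma$, let $J_t$ be the highest ladder arm pulled by the end of round $t$, or 0 if there is none.

The rounds with $J_t=0$ contain at most $\rho H/h_1=ns_0$ cheap pulls, since arm 1 is not late.

While $J_t=j$ with $1\le j<k$, at most $\rho/(4h_{j+1})\le1/4$ has been spent, since arm $j+1$ is not late. By (3), arm $j$ has at most $\min\{s_0,h_j\}/4$ pulls. It is not dropped, so it is pulled in every such round. There are therefore at most $s_0$ such rounds.

There are also at most $\lceil h_k/2\rceil\le s_0$ rounds with $J_t=k$, because arm $k$ has one spell. Altogether, the cheap arms have at most $ns_0+n'ks_0\le2Ln's_0$ pulls by round $\sigma$.

**Changing a cheap arm.** Let $W_i$ be the event that arm $k$ reaches $\lceil h_k/2\rceil$ pulls while arm $i$ has at most $4Ls_0$. When no failure occurs, $W_i$ holds for at least half of the cheap arms. So some cheap arm $i$ has $\Pr(W_i)\ge1/4$.

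Set $\mu_i=1/(12\sqrt{Ls_0})$. By Lemma 10, $W_i$ still has probability at least $1/8$. Now $v_i=2L\Delta$, while on $W_i$ at least half the budget goes to arm $k$. Hence $\Gamma\ge L\Delta/16$, a contradiction. We conclude that
$$\Gamma\ge\frac{\rho_L}{144L^{5/2}}.$$

Finally, if $L>L'=\lceil\log H\rceil$, use only $L'$ costs. This suffices because $\rho_L/\rho_{L'}\le H^{1/(9L'-3)}\le2$. ∎

### 6.3 Any Number of Spells, Bernoulli Rewards

Here we force an expensive arm to alternate between work and rest.

*Proof of the lower bound in Theorem 5.* Put $M=2r$ and $K=40M$. Define $\psi$ and $E_b$ as in Section 4.3, with $V/4$ in place of $V$. Then $\psi\ge\psi_r/4$ and $E_M=V/4$.

If $E_M/E_{M-1}<K$, then (1) gives $\psi\le\sqrt{KnV}$, and Proposition 9 suffices. Otherwise $E_b/E_{b-1}\ge K$ for every $b\le M$, since these ratios decrease with $b$.

Take $\lfloor n/2\rfloor$ expensive arms of cost 1, and give the other arms cost $1/V$. Let $B=V$ and $T=V^2$. Rewards are Bernoulli with means $c_i\theta_i$, where $\theta_i\in[1/2,1]$, so $OPT_{LP}\le V$.

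Let $\sigma_b$ be the first round by whose end at least $E_b$ has been spent, or $T$ if there is none. Put $\sigma_0=0$. *Epoch $b$* consists of rounds $\sigma_{b-1}+1,\dots,\sigma_b$. Let $e_i(b)$ be the money spent on arm $i$ through round $\sigma_b$, so that $\sum_ie_i(b)\le2E_b$. Define
$$q_1=0,\qquad q_b=KE_{b-1}/n\ \ (b\ge2),\qquad \delta_b=K^{-3/2}\psi/E_b.$$
Then $q_b\le E_b/2$, $\delta_M\le\delta_b\le1/4$ and $\delta_b\sqrt{q_b}\le1/K$.

Let $W_i(b')$ be the event that
$$e_i(b-1)\le q_b/2\ \text{ for all }1\le b\le M,\qquad e_i(b)>q_b\ \text{ for all }1\le b\le b'.$$
On this event, arm $i$ receives more than $q_b/2$ units of money in each epoch $b\le b'$. Suppose, for a contradiction, that $\Gamma\le\psi/(2K^{5/2})$.

**Claim 11.** *Suppose all $\theta_i$ lie in $[1/2,1/2+\delta_M]$. Then each of the two cost classes contains an arm $i$ with $\Pr(W_i(M))\ge1-17M/K$.*

*Proof.* For each $b$, at most $4n/K$ arms have $e_i(b-1)>q_b/2$. Each class has at least $n/3$ arms. By averaging, some arm $i$ in the class violates the first condition with probability at most $12M/K$.

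Fix $b$. The event $\{e_i(b)\le q_b\}$ uses $q_b/c_i$ pulls of $i$. The current success probability $p$ satisfies $p(1-p)\ge c_i/8$. So raising $\theta_i$ to $1/2+2\delta_b$ changes the event's probability by at most $4\delta_b\sqrt{q_b}\le4/K$.

On this event, at least $E_b/2$ is spent on other arms or never spent. In the changed instance, this loses at least $E_b\delta_b/2$. The original probability is therefore at most $4/K+2\Gamma/(E_b\delta_b)\le5/K$. A union bound over $b$ proves the claim. ∎

Apply Claim 11 with all $\theta_i=1/2$ to obtain an expensive arm $i$. The event $W_i(M-1)$ contains $W_i(M)$ and uses $q_M$ pulls of $i$. Now raise $\theta_i$ to $1/2+\delta_M$. In this instance:

- By Lemma 10, $W_i(M-1)$ fails with probability at most $(17M+4)/K$.
- By Claim 11, there is a cheap arm $j$ for which $W_j(M)$ fails with probability at most $17M/K$.
- If $i$ is not pulled after epoch $M$, it receives at most $V/2$, and the loss is at least $\delta_MV/2$. This has probability at most $1/K$.

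These probabilities sum to less than 1, so with positive probability none of these failures occurs. Arm $i$ is then pulled in epochs $1,3,\dots,2r-1$ and after epoch $2r$.

In each even epoch, arm $j$ receives more than $q_b/2>1$ units of money, so the epoch has more than $V$ rounds. Arm $i$ has at most $V$ pulls in total, so it is idle somewhere in each even epoch. It therefore has at least $r+1$ spells, a contradiction. Thus $\Gamma>\psi/(2K^{5/2})$. ∎

*Remark.* In this construction $\min\{B,T\}=V$, so the bound stated in [6] is $\tilde O(\sqrt{nV})$. For fixed $n$, one spell forces regret $\Omega(V^{2/3})$ and two spells force $\Omega(V^{8/15})$. Square-root regret in $V$ requires $\Theta(\log\log V)$ spells. This is consistent with Theorem 3, because the size here is $H=V^2$.

## 7 Conclusion

We asked how often an algorithm for budgeted combinatorial bandits must return to an arm it has left. In terms of the number of affordable pulls, one return per arm is enough. With no returns, the exponent rises to $2/3$, and under a scarce budget it is $(2L-1)/(3L-1)$ for $L$ distinct costs. In terms of the optimal reward, with rewards in $[0,1]$, $r$ spells give the same rate as $2r$ batches.

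The lower bounds $H^{2/3}$ and $\rho_L$ use rewards $\pm1$, whose variance stays large when the mean is small. We have not determined the one-spell rate in terms of $H$ for rewards in $[0,1]$. It would also be interesting to know whether two spells attain $\tilde O(\sqrt{nH})$ with several budgets, where the monotonicity in Lemma 1 can fail.
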